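# On how memory and complexity determine the stability of a predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor reads the last $k$ bits of a Markov environment of entropy rate $H$ and is implemented by a machine with $s$ states. We determine how far its error on the sample of size $m$ that selected it can lie below its error on a second sample. The answer is governed by $\mathcal C=s\ln\min\{s,e^{kH}/s\}$, which can be of smaller order than both the description length and the VC dimension. For a fair coin, and predictors that may keep a short counter, the discrepancy is asymptotic to $\sqrt{\mathcal C/2m}$. This is also the minimax regret per round on individual sequences. In particular, the regret against all $s$-state predictors is asymptotic to $\sqrt{(ms\ln s)/2}$. In every other Markov environment with positive transition probabilities, the largest discrepancy has order $\sqrt{(kH-\ln s)\,\mathcal C/m}$.

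## 1 Introduction

Let $\{X_t:t\in\mathbb Z\}$ be a stationary Markov chain of order $k^*$ with values in $\{-1,1\}$, which we call the *environment*. A predictor guesses $X_{t+1}$ from the window

$$S_t=(X_{t-k+1},\dots,X_t)\in\mathbb S_k:=\{-1,1\}^k .$$

It is selected on one sample and then run on another, and it is stable if its two error frequencies are close.

Ratsaby [10] asked how complexity affects stability in this setting, and proved an upper bound on the discrepancy that grows with a margin-based complexity. An upper bound cannot show that complexity forces instability, or which measure of complexity is responsible. We obtain matching upper and lower bounds. We count ordinary errors, and measure a predictor by the number of states needed to run it.

Finite-state predictors are the reference class of Feder, Merhav and Gutman [3]. For $s$ states, counting machines bounds the regret per round by $(1+o(1))\sqrt{(s\ln s)/2m}$, and the VC dimension of automata also has order $s\ln s$ [7]. For all functions of the window the rate has order $\sqrt{2^k/m}$ [1]. Context trees of growing size are treated in [12]. Gossner and Hernández [5] showed that an automaton can almost reproduce a random sequence of length proportional to $s\ln s$; see also [6]. We study longer samples, on which the discrepancy tends to zero.

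We find that the counting bound is exact, including its constant, for unrestricted machines. For window predictors it can be wrong by an unbounded factor. A machine that retrieves much stored information must discard much of what it knows about its input. It then needs a long time to read a new address, while its finite window makes it forget what it retrieved. The main step of the paper, Lemma 3, turns this into an inequality valid for every machine and every input. To our knowledge both the resulting law and the exact regret for unrestricted machines are new. The proofs are in the appendix.

## 2 Setup

Denote by $S_t^*\in\mathbb S_{k^*}$ the last $k^*$ symbols at time $t$, and by $p(v\mid y)$ the probability that the word $v$ follows the context $y\in\mathbb S_{k^*}$. We assume that all one-step probabilities are at least $\mu>0$. Then

$$p(v\mid y)\ge\mu^{k^*}p(v\mid y')\qquad\text{for all }v,y,y'. \tag{1}$$

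The chain $S_t^*$ mixes geometrically and obeys Hoeffding's inequality [4]: for a fixed function $g$ and any initial context,

$$\mathbb P\Big(\Big|\sum_{t=0}^{n-1}g(S_t^*,X_{t+1})-n\mathbb Eg\Big|\ge a\Big)\le Ce^{-ca^2/n}, \tag{2}$$

where $\mathbb Eg$ is the stationary mean. We use (2) only for functions determined by the environment. Throughout, $c$ and $C$ are positive constants that depend only on the environment and may change from line to line.

Let $H$ be the entropy rate in nats. The *fair coin* is the environment of independent uniform bits, for which $H=\ln2$.

## 3 Prediction rules and states

A predictor of memory $k$ and period $P$ is a function $h:\mathbb Z_P\times\mathbb S_k\to\{-1,1\}$. It predicts $h(t,S_t)$ for $X_{t+1}$. It *has $s$ states* if there are a set $Q$ with $|Q|\le s$, a surjection $\phi:\mathbb Z_P\times\mathbb S_k\to Q$, and maps $\delta,f$ such that, on every input, $q_t=\phi(t,S_t)$ satisfies

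$$q_{t+1}=\delta(q_t,X_{t+1}),\qquad h(t,S_t)=f(q_t).$$

We extend $\delta$ to words and to sets of states in the usual way. We consider three classes.

- $\mathcal H_{k,s}$ consists of the $s$-state predictors of period 1. For $s=2^k$ this is the class of [10].
- $\mathcal H^+_{k,s}$ consists of the $s$-state predictors of period at most $k^2$. These may keep a short counter, which is paid for out of the $s$ states.
- $\mathcal A_s$ consists of the prediction rules of all machines $(Q,\delta,f,q_0)$ with $|Q|\le s$, with no limit on memory.

**Lemma 1.** $\ln|\mathcal H_{k,s}|\le\ln|\mathcal A_s|\le s\ln s+Cs$.

The proof is in section A.1.

## 4 Calibrated predictor

Let $L_m(h)$ be the fraction of $X_1,\dots,X_m$ that $h$ predicts wrongly, and let $L(h)=\mathbb EL_m(h)$. With $\xi_t(h)=h(t,S_t)X_{t+1}$,

$$L(h)-L_m(h)=\frac1{2m}\sum_{t=0}^{m-1}\big(\xi_t(h)-\mathbb E\xi_t(h)\big). \tag{3}$$

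A *calibrated predictor* $h_m$ in a class $\mathcal G$ is a minimizer of $L_m$ over $\mathcal G$.

The *minimax regret* $R_m(\mathcal G)$ is the least $R$ such that some randomized online forecaster makes, on every sequence, at most $R$ more errors in expectation than $h_m$. A classical identity ([2], Theorem 8.1) gives

$$R_m(\mathcal G)=\frac12\max_{x_{\le0}}\ \mathbb E\max_{h\in\mathcal G}\sum_{t=0}^{m-1}\xi_t(h), \tag{4}$$

where $x_{\le0}$ is the known past and $X_1,\dots,X_m$ are fair coin tosses.

## 5 Complexity of calibrated predictor

**Definition 2.** *(Effective complexity)* The *excess memory* and the *effective complexity* are

$$J:=kH-\ln s,\qquad \mathcal C:=s\min\{J,\ln s\}.$$

Thus $J$ is the amount of information in the window that does not fit in the state.

Fix an integer $\omega$. Call a word *typical* if each of its contiguous subwords $v$ satisfies $p(v\mid y)\ge e^{-H|v|-\omega}$ for all $y$. For the fair coin every word is typical.

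**Lemma 3.** *Let $0\le J\le\ln s$ and $4\ln k\le\omega\le k^{2/3}$, with $s$ sufficiently large. Every $h\in\mathcal H^+_{k,s}$ has a depth function $b_h(t,S)$, equal to zero at atypical windows and to an integer in $[\omega,1+\ln s]$ at typical ones, with the following properties.*

*(i) On every input and for every $m$,*

$$\sum_{t=0}^{m-1}b_h(t,S_t)\le m(J+6\omega)+Ck^2 .$$

*(ii) For each integer $\tau\ge\omega$ there is a prefix-free code for the functions $F_{h,\tau}:=h\,b_h\,\mathbb I\{b_h\le\tau\}$. Its lengths $K_\tau(h)$, in nats, satisfy*

$$\sum_{\tau\ge\omega}\frac{K_\tau(h)}{\tau(\tau+1)}\le s+\frac{Cs}{\omega}\qquad\text{for every }h .$$

The proof is in section A.2. Informally, the depth of a prediction is the information held by the most expensive transition on which it relies. A transition may hold $\ln s$ nats, but by (i) the average depth is at most about $J$.

## 6 Stability of calibrated predictor

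Let $L'_m$ be the error frequency on a second, independent sample of size $m$. The *performance discrepancy* of $h$ is $\Psi(h)=L'_m(h)-L_m(h)$.

**Definition 4.** *(Instability)* The instability of a class $\mathcal G$ is

$$\epsilon_m(\mathcal G):=\mathbb E\max_{h\in\mathcal G}\big(L(h)-L_m(h)\big).$$

This is the largest expected discrepancy of a predictor selected from $\mathcal G$ on the first sample. For the fair coin $L\equiv1/2$, so the calibrated predictor attains it: $\epsilon_m(\mathcal G)=\mathbb E\Psi(h_m)$.

## 7 Main results

**Theorem 5.** *Let the environment be the fair coin. If $s\to\infty$, $J/\ln\ln s\to\infty$ and $m/\mathcal C\to\infty$, then*

$$\epsilon_m(\mathcal H^+_{k,s})\ \sim\ \frac{R_m(\mathcal H^+_{k,s})}{m}\ \sim\ \sqrt{\frac{s\,\ln\min\{s,\,2^k/s\}}{2m}} .$$

*Moreover, if $s\to\infty$ and $s\ln s=o(m)$, then*

$$R_m(\mathcal A_s)\sim\sqrt{\frac{m\,s\ln s}{2}} .$$

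The proof is in sections A.3 and A.4. The second result needs no counter and holds in every environment of section 2.

**Theorem 6.** *Let $V=1$ for the fair coin, and $V=J$ for every other environment. If $s$ is sufficiently large, $J\ge\sqrt k\ln k$, $k\le\ln^2s$ and $m\ge sk^4$, then*

$$c\sqrt{\frac{V\mathcal C}{m}}\ \le\ \epsilon_m(\mathcal H_{k,s})\ \le\ C\sqrt{\frac{V\mathcal C}{m}} .$$

*Under the same conditions, the VC dimension of $\mathcal H_{k,s}$ and $\ln|\mathcal H_{k,s}|$ both lie between $cs\ln s$ and $Cs\ln s$.*

The proof is in sections A.5 and A.6.

For the fair coin, each additional bit of memory adds one bit of effective complexity per state, until $k=2\log_2s$. From that point on, predictors in $\mathcal H^+_{k,s}$ are as unstable as arbitrary machines. Well below it, dimension gives the wrong answer. If $\log_2s=k-k^{2/3}$, the VC dimension has order $sk$, while $\mathcal C$ has order $sk^{2/3}$.

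In any environment that can be predicted better than chance, the overlap of successive windows costs a further factor of order $\sqrt J$. The corresponding factor in the bound of [10] is linear in $k$.

*Remark 7.* Changing one symbol changes $mL_m(h_m)$ by at most $k+1$, and for the fair coin $mL'_m(h_m)$ is binomial. So if $k^2=o(\mathcal C)$ in Theorem 5, the bounded differences inequality gives $\Psi(h_m)/\sqrt{\mathcal C/2m}\to1$ in probability. Hence $\sqrt{\mathcal C/2m}$ is the asymptotically exact critical value, at any fixed level, for a significance test of the kind proposed in [10].

## 8 Conclusions

Complexity does force instability, and for a window predictor the relevant complexity is $s\ln\min\{s,e^{kH}/s\}$. It depends on the entropy of the environment as well as on the machine. We have obtained the leading constant for the fair coin and for individual sequences when a short counter is allowed, and the order of magnitude otherwise. The remaining constants are open, as is the range in which $J$ is smaller than the theorems require.

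## A Proofs

### A.1 Proof of Lemma 1

Explore a machine breadth-first from $q_0$. For each state found, write its output. For each of its two transitions, write one bit saying whether the target is new; if it is not, write its rank among the states found so far.

If $n\le s$ states are found, exactly $n+1$ transitions have an old target. This gives a prefix-free description of at most $3s+(s+1)\lceil\log_2s\rceil$ bits.

A predictor of period 1 satisfies $h(S)=f(\delta(q,S))$ for any $q\in Q$, so it is determined by a member of $\mathcal A_s$. ∎

### A.2 Proof of Lemma 3

Fix $h$ and a realization $(Q,\phi,\delta,f)$. Put

$$r=\lceil(J+2\omega)/H\rceil,\qquad\text{so that}\qquad \ln s-2\omega-1\le H(k-r)\le\ln s-2\omega . \tag{5}$$

Since $kH/2\le\ln s\le k$, we have $k-r\ge k^*$ and $\omega\le\ln s$ for large $s$. Each typical word of length $k-r$ has probability at least $e^\omega/s$, so there are at most $se^{-\omega}$ such words.

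**Classes.** As in the theory of definite automata [9], write $q\sim_iq'$ if $\delta(q,v)=\delta(q',v)$ for all words $v$ of length $i$. Let $[q]_i$ be the class of $q$, called a class of *level* $i$. Level-0 classes are single states, and $[q]_i\subseteq[q]_{i+1}$. Also

$$\delta([q]_i,v)\subseteq[\delta(q,v)]_{i-|v|}\qquad\text{for }|v|\le i. \tag{6}$$

The class $[q_t]_i$ is determined by $t\bmod P$ and the last $k-i$ symbols, because $i$ further symbols complete a window.

Call a level-$r$ class *regular* if it is determined in this way by some residue and some typical word of length $k-r$. There are at most $k^2se^{-\omega}$ regular classes. Define

$$D(q)=\max\{\omega,\ \lceil\ln|[q]_r|\rceil\}.$$

**Weights.** Let $T$ be the transition kernel on $Q\times\mathbb S_{k^*}$ of the machine driven by the environment, and let $U$ be the uniform distribution on this set. Put

$$\bar w=\frac1k\sum_{n\ge0}(1-1/k)^n\,UT^n,$$

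and let $w$ be the marginal of this probability measure on $Q$. We have $\bar w\ge U/k$ and $\bar w\ge(1-1/k)^n\bar wT^n$. Hence for $A\subseteq Q$ and a typical word $v$ of length at most $k$,

$$w(\delta(A,v))\ \ge\ \frac14e^{-H|v|-\omega}\,w(A)\ \ge\ e^{-H|v|-\omega}\frac{|A|}{4ks}. \tag{7}$$

Call a class *heavy* if its weight is at least $e^\omega/s$, and *light* otherwise. Each level has at most $se^{-\omega}$ heavy classes.

**Depth.** Let $S_u$ be typical. For $u-r\le t\le u$ put $z_t=[q_t]_{u-t}$. The class $z_t$ is determined by $u\bmod P$ and $S_u$. So is the class $[q_t]_r\supseteq z_t$, which is regular.

If all the $z_t$ are heavy, set $b_h(u,S_u)=\omega$. Otherwise call $u$ *active*, let $e(u)$ be the earliest $t$ for which $z_t$ is light, and set

$$b_h(u,S_u)=\max_{e(u)\le t\le u}D(q_t).$$

Let $t(u)$ be a time that attains this maximum.

**Proof of (i).** We claim that if $u$ and $u'\ge u+r$ are both active, then

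$$b_h(u,S_u)\le H\big(t(u')-t(u)\big)+3\omega . \tag{8}$$

Write $t=t(u)$ and $t'=e(u')$. Then $t\le u\le u'-r\le t'\le t(u')$.

If $t<u'-k$, then $t'-t>k-r$. In this case (8) follows from (5) and $b_h\le1+\ln s$.

Otherwise $v=(X_{t+1},\dots,X_{t'})$ is a subword of $S_{u'}$, so it is typical. Since $[q_t]_r\subseteq[q_t]_{u'-t}$, (6) shows that $\delta([q_t]_r,v)$ lies in $[q_{t'}]_{u'-t'}$, which is light. By (7),

$$\ln|[q_t]_r|<H(t'-t)+2\omega+\ln4k .$$

As $\omega\ge1+\ln4k$, this proves (8).

Sum (8) over consecutive active times in one residue class modulo $r$. The differences telescope to at most $H(m+r)$, and the last active time contributes at most $1+\ln s$. Inactive times contribute at most $\omega$ each. Adding the $r$ residue classes gives

$$\sum_{u=0}^{m-1}b_h(u,S_u)\le rH(m+r)+3\omega m+r(1+\ln s).$$

Since $rH\le J+3\omega$, this proves (i).

**Proof of (ii).** The decoder knows $k,s,\omega,\tau$ and the environment. A codeword begins with a header that lists:

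1. the period $P$, the number of regular classes, and the number of heavy classes at each level up to $r$;
2. for each residue and each typical word of length $k-r$, the index of the regular class that they determine;
3. for each regular class, its size and, for each symbol, the index of the level-$r$ class containing its image, or a mark if that class is not regular;
4. the output of each heavy class of level 0;
5. a *name* for each regular class and, for each heavy class of level $1\le i\le r$ and each symbol, a name for the level-$(i-1)$ class containing its image.

A name says whether the class is heavy. A heavy class is then given by its index among the heavy classes of its level. A light class is given by one of its states, called an *entry*. An entry is written as a number in $\{1,\dots,s\}$, together with the index of its level-$r$ class if that class is regular.

The header has $O(k^2se^{-\omega}+k)$ items of $O(k)$ bits each, so its length is $O(s)$.

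Let $Q_\tau$ be the union of the regular classes on which $D\le\tau$. Explore $Q_\tau$ breadth-first as in A.1, starting from all the entries that lie in it. By item 3, the decoder knows the level-$r$ class of the target of each transition, or knows that it is not regular. Transitions that leave $Q_\tau$ can therefore be skipped. An old target $q$ is given by its rank among the states already found in its own class, at a cost of at most $D(q)+1$ nats.

Let $d(q)$ be the number of transitions into $q$ in the whole machine. Since $\phi$ is onto, $d(q)\ge1$. A state other than an entry occurs as an old target at most $d(q)-1$ times. The one extra occurrence allowed for each entry costs $O(s)$ in total. Therefore

$$K_\tau(h)\le Cs+\sum_{q:\,D(q)\le\tau}(d(q)-1)D(q). \tag{9}$$

The description is self-delimiting. We check that it determines $F_{h,\tau}$ at a typical window $S_u$.

The decoder finds $z_{u-r}$ by item 2 and follows the classes $z_t$ by item 5 for as long as they are heavy. If all are heavy, it returns $\omega$ times the output in item 4. Otherwise it takes the entry that names $z_{e(u)}$ and runs it on the remaining symbols. By (6), the simulated state at time $t$ lies in $z_t$. It thus has the same regular class, and the same value of $D$, as $q_t$. If one of these values exceeds $\tau$, the decoder returns 0. If none does, the run stays among the explored states and ends at $q_u$, which gives both $h$ and $b_h$.

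Finally, $\sum_{\tau\ge b}1/(\tau(\tau+1))=1/b$, and $\sum_q(d(q)-1)=|Q|\le s$. Summing (9) with the weights $1/(\tau(\tau+1))$ proves (ii). ∎

The same telescoping sum shows that, at typical windows,

$$\sum_{\tau\ge\omega}\frac{F_{h,\tau}}{\tau(\tau+1)}=h,\qquad \sum_{\tau\ge\omega}\frac{F_{h,\tau}^2}{\tau(\tau+1)}=b_h . \tag{10}$$

### A.3 Upper bound in Theorem 5

Fix any past, and let $G=\max_h\sum_t\xi_t(h)$. By (3) and (4), $m\epsilon_m\le R_m$, and it suffices to show that $\mathbb EG\le(1+o(1))\sqrt{2m\mathcal C}$, uniformly in the past.

For a fixed machine, the sum consists of $m$ independent uniform signs. Lemma 1 and the maximal inequality for sub-Gaussian variables give

$$\mathbb EG\le\sqrt{2m(s\ln s+Cs)}$$

for $\mathcal A_s$, and hence for $\mathcal H^+_{k,s}$. This settles $\mathcal A_s$ and the case $J\ge\ln s$.

If $J<\ln s$, apply Lemma 3 with $\omega=\lceil4\ln k\rceil=o(J)$. For $\lambda>0$ put

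$$Z_\tau=\max_h\Big[\sum_t\Big(\lambda F_{h,\tau}(t,S_t)X_{t+1}-\frac{\lambda^2}2F_{h,\tau}(t,S_t)^2\Big)-K_\tau(h)\Big].$$

For a fixed codeword, the exponential of the inner sum has mean at most 1, because $\cosh x\le e^{x^2/2}$. Kraft's inequality gives $\mathbb Ee^{Z_\tau}\le1$, so $\mathbb EZ_\tau\le0$.

Divide by $\tau(\tau+1)$, sum over $\tau$, and use (10) and Lemma 3. For every $h$ simultaneously,

$$\lambda\sum_t\xi_t(h)\le\frac{\lambda^2}2\big(m(J+6\omega)+Ck^2\big)+s+\frac{Cs}\omega+\sum_{\tau\ge\omega}\frac{Z_\tau}{\tau(\tau+1)} .$$

The last series converges, since $Z_\tau$ is the same for all $\tau\ge1+\ln s$. Taking expectations with $\lambda=\sqrt{2s/(mJ)}$ gives $\mathbb EG\le(1+o(1))\sqrt{2msJ}$. ∎

### A.4 Lower bound in Theorem 5

Here the past is random as well. Fix a small $\eta>0$ and a positive integer $a$. Set

$$K=2^a,\qquad n=\lfloor\log_2(\eta s)\rfloor,\qquad g=\lfloor(1-\eta)s2^{-n}\rfloor,$$

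$$\ell=\Big\lfloor\frac{(1-\eta)\,\mathcal C}{s\ln2}\Big\rfloor,\qquad\rho=\Big\lfloor\frac{(1-\eta)\ell}{a}\Big\rfloor .$$

Then $\ell\to\infty$, $n-\ell\to\infty$, $n+\ell\le k$, $g\le2/\eta$ and $g2^n\ge(1-2\eta)s$.

**The machine.** Time is divided into cycles of length $\ell$, which use $g$ tables in rotation. At the start of a cycle the last $n$ symbols form an *address*. The current table maps it to a *program* in $\{1,\dots,K\}^\rho$.

The first $\rho a$ steps of the cycle form $\rho$ slots of length $a$. In a slot whose program letter is $\alpha$, the prediction for $X_{t+1}$ is $X_{t+1-\alpha}$. After the last slot the prediction is $1$.

At offset $0\le i<\ell$ in a cycle, the state holds the time modulo $g\ell$, the last $n-\ell+i$ symbols, and the letters of the unfinished slots. At offset $\ell-1$ it holds $n-1$ symbols, so the next input completes the next address. The tables are stored in these transitions. The state is a function of the time modulo $g\ell\le k^2$ and the last $n+\ell$ symbols.

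For each table, an offset $i<\rho a$ needs at most $2^{n-\ell+i}2^{\rho a-i+a}\le2^{n+a-\eta\ell}$ states. The remaining offsets need fewer than $2^n$ together. The total is $g2^n(1+o(1))\le s$, so every choice of tables gives a member of $\mathcal H^+_{k,s}$.

**Its score.** Keep the first $M=\lfloor m/(g\ell)\rfloor$ rotations. The remaining time contributes $O(\ell)$. In slots that begin at an offset below $K$, fix the letter 1. These slots and the steps after the last slot contribute mean zero.

A *cell* consists of a table, an address and one of the other slots. The letters of different cells can be chosen independently. Each visit to a cell yields a vector $\zeta\in\mathbb R^K$ with coordinates

$$\zeta^\alpha=\sum_{t\text{ in the slot}}X_{t+1-\alpha}X_{t+1}.$$

This vector depends only on the $\ell$ symbols that follow the address. In an infinite input, successive visits therefore yield independent, identically distributed vectors $\zeta_1,\zeta_2,\dots$, with mean zero and covariance $aI$. Their law depends only on $a$.

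Let $N_v$ be the number of visits to address $v$ of a given table in $M$ rotations. Its mean is $\nu=M2^{-n}$, which tends to infinity because $m/\mathcal C\to\infty$. Addresses read at two different times agree with probability exactly $2^{-n}$, even when they overlap. Thus $\sum_v\operatorname{Var}N_v\le M$. The average over $v$ of $\mathbb E|N_v-\lfloor\nu\rfloor|$ is therefore at most $\sqrt\nu+1$.

The event $\{N_v\ge i\}$ is known when the address is read for the $i$th time, so by orthogonality

$$\mathbb E\Big\|\sum_{i\le N_v}\zeta_i-\sum_{i\le\lfloor\nu\rfloor}\zeta_i\Big\|_2^2=Ka\,\mathbb E|N_v-\lfloor\nu\rfloor| .$$

Let $e_K$ be the expected maximum of $K$ independent standard normal variables. By the central limit theorem and the boundedness of second moments, the expected score of the best letter, averaged over cells, is $(e_K+o(1))\sqrt{a\nu}$. There are $(1-o(1))g2^n\rho$ cells, so

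$$\mathbb EG\ge(1-o(1))(1-\eta)\frac{e_K}{\sqrt a}\sqrt{g2^nm\ell}.$$

Now $g2^n\ell\ge(1-3\eta-o(1))\,\mathcal C/\ln2$, and $e_K/\sqrt a\to\sqrt{2\ln2}$ as $a\to\infty$. Letting $a\to\infty$ and $\eta\to0$ gives $\mathbb EG\ge(1-o(1))\sqrt{2m\mathcal C}$.

The lower bound for $\mathcal A_s$ follows by taking $k=\lceil2\log_2s\rceil$. ∎

### A.5 Upper bound in Theorem 6

The fair coin is covered by A.3. For the other environments we use two facts.

First, let $\chi_t$ be a function of $(S_t,X_{t+1})$ with $|\lambda\chi_t|\le1$. Let $\mathbb E_t$ denote expectation given the symbols up to time $t-j$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives

$$\mathbb E\exp\sum_{t\in I}\big(\lambda(\chi_t-\mathbb E_t\chi_t)-\lambda^2\mathbb E_t\chi_t^2\big)\le1 \tag{11}$$

for every residue class $I$ modulo $j+1$ in $\{0,\dots,m-1\}$.

Second, let $N_v$ count the occurrences of a word $v$ at $m$ consecutive positions. Geometric mixing gives $\operatorname{Var}N_v\le C|v|m\,\mathbb P(v)$. So for a set $B$ of words of a common length $n$,

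$$\sum_{v\in B}\mathbb E|N_v-\mathbb EN_v|\le C\sqrt{nm|B|}. \tag{12}$$

**A counting bound.** Suppose that $|\chi_t(h)|\le1$ and $\mathbb E\chi_t(h)^2\le\sigma^2$ for all $h\in\mathcal H_{k,s}$. Take $j=k$. Then $\mathbb E_t\chi_t$ depends only on $S^*_{t-k}$, and $\mathbb E_t\chi_t^2\le C\sigma^2$ by (1). Combine (11) with Lemma 1 in each residue class, and apply (12) to the contexts. For $0<\lambda\le1$ this gives

$$\mathbb E\max_h\sum_t\big(\chi_t(h)-\mathbb E\chi_t(h)\big)\le C\Big(\lambda m\sigma^2+\frac{ks\ln s}\lambda+\sqrt m\Big). \tag{13}$$

If $J\ge\ln s$, then $k\le2J/H$. The required bound follows from (13) with $\chi_t=\xi_t$, $\sigma=1$ and $\lambda=\sqrt{ks\ln s/m}$.

**The case $J<\ln s$.** Take $\omega=\lceil\sqrt k\ln k\rceil$, so that $\omega$ and $r$ are both at most $CJ$. By (1), (2) and a union bound over subwords, a window is atypical with probability at most $k^{-2}$. By (13) with $\lambda=k^2\sqrt{s/m}$, atypical windows contribute at most $C\sqrt{ms}$ to $2m\epsilon_m$.

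For the rest, let $\tilde\xi_t=\xi_t\,\mathbb I\{S_t\text{ is typical}\}$, $j=r$ and $\lambda=\sqrt{s/m}$. Apply (11) to $\chi_t=F_{h,\tau}(S_t)X_{t+1}$. Use Kraft's inequality and (10) as in A.3, and add the $r+1$ residue classes. For all $h$ simultaneously,

$$\sum_t\tilde\xi_t\le\sum_t\mathbb E_t\big[\tilde\xi_t+\lambda b_h(S_t)\big]+\frac{C(r+1)s+Z}{\lambda},$$

where $Z$ does not depend on $h$ and $\mathbb EZ\le0$.

The conditional expectation on the right is a function of the first $k-r$ symbols of $S_t$. It has absolute value at most 2, and it vanishes unless those symbols form a typical word. By (12), the expected maximum over $h$ of its centered sum is at most $C\sqrt{kmse^{-\omega}}\le C\sqrt{ms}$.

Stationarity and Lemma 3(i), with the sample size tending to infinity, give $\mathbb Eb_h\le J+6\omega$. Hence

$$\mathbb E\max_h\sum_t(\tilde\xi_t-\mathbb E\tilde\xi_t)\le\lambda m(J+6\omega)+\frac{C(r+1)s}\lambda+C\sqrt{ms}\le CJ\sqrt{ms}.$$

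The last expression equals $C\sqrt{mJ\mathcal C}$, and (3) completes the proof. ∎

### A.6 Lower bound in Theorem 6

We use a two-stage table lookup in the manner of Lupanov [8], started by a marker.

**The marker.** The marker consists of $\ell-1$ ones followed by $-1$. Here $\ell$ is the least length for which its probability is at most $1/(8k)$ in every context. Then $\ell=\Theta(\ln k)$, and by minimality and (1) its probability is at least $c/k$ in every context. Two occurrences of the marker cannot overlap.

**The cells.** Grow a Tunstall tree [11] by repeatedly splitting a leaf of largest stationary probability. Its leaf probabilities always lie within a factor $1/\mu$ of each other. Take one such tree with $\lfloor s/2\rfloor$ leaves, and another with $\lfloor\frac12\log_2s\rfloor$ leaves.

A *cell* $\gamma=vv'$ is a leaf $v$ of the first tree followed by a leaf $v'$ of the second. There are $N=\Theta(s\ln s)$ cells. By (1), each has probability between $c/N$ and $C/N$ in every context.

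**The machine.** Let $\beta(y)$ be a most likely symbol after the context $y$, and choose a sign $\sigma_\gamma$ for each cell.

After every marker, the predictor $h_\sigma$ restarts and parses its input into a cell $\gamma$. It then predicts $\sigma_\gamma\beta(S_t^*)$. When $k-\ell$ steps have passed since the latest marker, it becomes idle, whether or not parsing has finished. While parsing or idle it predicts 1.

While reading $v$, the state is a node of the first tree. This node determines the last $\ell$ symbols and the time since the marker. While reading $v'$, the state holds the table $(\sigma_{vv'})_{v'}$, a node of the second tree, the last $\ell$ symbols and the time since the marker. Afterwards it holds a single sign in place of the table and the node. An idle state holds only the last $\ell$ symbols.

There are at most $s/2+\sqrt s\,k^C\le s$ states, and the current state is determined by the last $k$ symbols. Thus $h_\sigma\in\mathcal H_{k,s}$.

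**Reduction to independent sums.** Let $0\le\theta_0<\theta_1<\cdots$ be the times at which markers end. Since $\ell\ge k^*$, the blocks between these times are independent and identically distributed. Their mean length $\Lambda$ is the reciprocal of the stationary probability of the marker, so $\Lambda=\Theta(k)$. By considering disjoint trials of length $\ell$, we see that $\theta_0$ and the block length have second moments at most $Ck^4$.

The sum of $\xi_t(h_\sigma)$ over $\theta_{i-1}\le t<\theta_i$ has the form

$$Y_{0,i}+\sum_\gamma\sigma_\gamma Y_{\gamma,i},$$

where the variables $Y$ depend only on block $i$, and $|Y_{\gamma,i}|\le k$. By the renewal-reward theorem, its mean is $\Lambda\,\mathbb E\xi_0(h_\sigma)$.

Let $n=\lfloor m/\Lambda\rfloor$ and $W_\gamma=\sum_{i\le n}(Y_{\gamma,i}-\mathbb EY_{\gamma,i})$. We have $|\xi_t|\le1$ and $\mathbb E\theta_0+\mathbb E|\theta_n-m|\le Ck^2\sqrt m$. Choosing $\sigma_\gamma$ to be the sign of $W_\gamma$ in (3) therefore gives

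$$2m\,\epsilon_m(\mathcal H_{k,s})\ge\sum_\gamma\mathbb E|W_\gamma|-Ck^2\sqrt m . \tag{14}$$

**Size of the sums.** Consider the $\lceil(\ln s+J/2)/H\rceil$ symbols that follow a marker. By (2), with probability $1-o(1)$ they form a word whose conditional probability is at most $e^{-J/4}/s<c/N$. In that case they contain a complete cell, and at least $J/(3H)$ steps remain before the predictor is due to become idle.

Given the cell, the sum of $\beta(S_t^*)X_{t+1}$ over the remaining steps has absolute value at least $A:=c\sqrt{VJ}$ with probability at least $1/2$. For the fair coin this follows from the central limit theorem. For every other environment it follows from (2), because the summand has positive stationary mean.

A new marker interrupts with probability at most $1/8$. So the numbers $p_\gamma=\mathbb P(|Y_{\gamma,1}|\ge A)$ satisfy

$$\sum_\gamma p_\gamma\ge\frac14,\qquad p_\gamma\le\mathbb P(Y_{\gamma,1}\ne0)\le\frac CN .$$

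Hence at least $cN$ cells have $p_\gamma\ge1/(8N)$. For each of them, the Cauchy–Schwarz inequality gives $\operatorname{Var}Y_{\gamma,1}\ge\frac12\mathbb EY_{\gamma,1}^2\ge A^2/(16N)$. Since $m\ge sk^4$ and $A\to\infty$,

$$\mathbb EW_\gamma^2\ge\frac{cmA^2}{kN}\ge k^2 .$$

It follows that $\mathbb EW_\gamma^4\le3(\mathbb EW_\gamma^2)^2+4k^2\mathbb EW_\gamma^2\le7(\mathbb EW_\gamma^2)^2$. Hölder's inequality then gives $\mathbb E|W_\gamma|\ge(\mathbb EW_\gamma^2/7)^{1/2}$. Summing over these cells,

$$\sum_\gamma\mathbb E|W_\gamma|\ge c\sqrt{\frac{mVJN}{k}}\ge c\sqrt{mVs\,\frac{J\ln s}{J+\ln s}}\ge c\sqrt{mV\mathcal C}.$$

The error term in (14) is negligible because $k\le\ln^2s$. This proves the lower bound.

Finally, each cell with $p_\gamma>0$ has a window at which $h_\sigma$ equals $\sigma_\gamma$ times a fixed sign. These windows, at least $cN$ in number, are shattered by $\mathcal H_{k,s}$. Together with Lemma 1, this proves the statement on the VC dimension and on $\ln|\mathcal H_{k,s}|$. ∎
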